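\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,array,enumitem}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Penalty convergence for kernel-based potential \\ mean-field games without stochastic calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
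We give a short proof of Nakano's theorem that, in a potential mean-field game with a
diverging maximum mean discrepancy penalty on the terminal law, the costs of near-minimizers
converge to the terminal-constrained value and the weighted penalty tends to zero.
The drift is regarded as a random element of $L^2$, normed by the maximum of its primitive.
Energy balls are compact in this norm. This one fact yields tightness, a drift for the limit,
and lower semicontinuity of the energy.
No relative entropy, change of measure, stochastic integral or martingale theorem is used.
The proof needs no moment assumptions and also covers degenerate noise and lower semicontinuous costs.
\end{abstract}

\section{Introduction}\label{sec:1}

In the planning form of a potential mean-field game (MFG), a population following
$dY_t=u_t\,dt+\sigma\,dB_t$ must be moved from a law $\mu_0$ to a law $\mu_T$
at the least cost in energy and congestion.
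For computation, Nakano \cite{nak:2026} replaces the terminal constraint by the penalty
$\lambda\gamma_K(\mathcal L(Y_T),\mu_T)^2$, where $\gamma_K$ is a maximum mean discrepancy (MMD).
The main theorem of that paper, \cite[Theorem~4.9]{nak:2026}, justifies the replacement as $\lambda\to\infty$.

The difficulty is to turn controls that nearly reach $\mu_T$ into one that reaches it exactly,
at no extra cost in the limit.
The original proof takes a limit of the laws of the state, and so has to reconstruct a drift afterwards.
It bounds relative entropy by energy, using a localized Girsanov transformation and data processing,
and passes to the limit in the entropy.
It then returns from entropy to energy through F\"ollmer's drift \cite{fol:1985}.
This step is imported from \cite[Lemma~5.2]{nak:sb}, where it takes martingale representation,
a generalized Girsanov theorem, It\^o's formula and a second localization.

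In this paper the drift is kept throughout. We view it as a random element of
\begin{equation}\label{eq:U}
 U:=L^2([0,T];\RR^d)\quad\text{with the norm}\quad
 \|v\|_*:=\max_{0\le t\le T}\Bigl|\int_0^t v_s\,ds\Bigr|.
\end{equation}
For this norm the state depends continuously on the drift, and $L^2$-balls are compact.
An energy bound therefore gives tightness by Markov's inequality.
The space $U$ is incomplete, but the direct half of Prokhorov's theorem does not require completeness.
Hence the limit is again a law on $U$, and there is no drift to reconstruct.

\paragraph{Relation to existing compactness arguments.}
Taking a joint limit of control and noise is a classical method \cite{kus-dup:2001},
and arguments of this kind that avoid entropy are known in stochastic optimal transport.
The closest to ours are the semicontinuity lemma of Tan and Touzi \cite[Lemma~3.13]{tan-tou:2013},
which follows Mikami and Thieullen \cite{mik-thi:2006} and rests on Zheng's
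compactness theorem for semimartingales \cite{zhe:1985},
and the lemma on integrated drifts of Backhoff-Veraguas, Lacker and Tangpi
\cite[Appendix]{bac-lac-tan:2020}; see also \cite{bac-pam:2022}.
These works allow more general convex costs, and either argument could be adapted to the present problem.
Each must establish three things, listed in Table~\ref{tab:comparison}.
Here all three come from one deterministic statement, Lemma~\ref{lem:ball}.

\begin{table}[htbp]
\centering
\caption{Tools used to construct the limiting control.}
\label{tab:comparison}
\small
\begin{tabular}{lL{0.21\textwidth}L{0.27\textwidth}L{0.27\textwidth}}
\toprule
 & Tightness & The limit has a drift & Its energy is no larger \\
\midrule
\cite{nak:2026} & modulus of continuity & martingale representation, Girsanov & Girsanov, It\^o, entropy \\
\cite{tan-tou:2013} & Zheng's theorem & Zheng's theorem & time averaging, Fatou \\
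\cite{bac-lac-tan:2020} & Aldous' criterion & Skorokhod representation, then a weak $L^1$ limit & convexity, weak semicontinuity in $L^1$ \\
Here & balls are compact & the drift is a coordinate & balls are closed \\
\bottomrule
\end{tabular}
\end{table}

The ingredients of our proof are not new.
On each ball, $\|\cdot\|_*$ induces the weak topology, which Budhiraja and Dupuis \cite{bud-dup:2000}
use for controls with an almost sure energy bound.
The norm itself is familiar from relaxation theory in deterministic control,
and Lemma~\ref{lem:ball} is the compactness of level sets in Schilder's theorem.
The stability of non-anticipativity under weak limits is standard \cite{kus-dup:2001,las:2013},
as is the final penalty argument.
What we claim is that they combine into a simpler proof.

Related penalty limits are proved by Hern\'andez and Tangpi \cite{her-tan:2023} for smooth penalties,
and by Boutayeb and Missaoui \cite{bou-mis:2026} for Fokker--Planck solutions on the torus.
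The latter note that non-negativity, continuity and separation are the only properties of the penalty that matter.

\paragraph{Scope.}
We prove \cite[Theorem~4.9]{nak:2026} in full, using no result of \cite{nak:2026,nak:sb}.
We do not revisit the random Fourier estimators of that paper or its Markov projection lemma;
neither enters the proof of the theorem.

\paragraph{Contributions.}
\begin{enumerate}[label=\textup{(\roman*)}]
\item We derive the convergence theorem (Theorem~\ref{thm:convergence}) from Prokhorov's theorem,
the portmanteau theorem and textbook real analysis, without the second-moment assumptions.
\item The same proof allows degenerate noise and lower semicontinuous costs
(Proposition~\ref{prop:general}). Both are named as future work in \cite{nak:2026}.
\end{enumerate}

Section~\ref{sec:2} treats the kernel costs.
Section~\ref{sec:3} sets up the control problem and states the results,
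and Section~\ref{sec:4} proves them.

\paragraph{Notation.}
We give $\cP(\RR^d)$, the Borel probability measures on $\RR^d$, the weak topology.
The law of $X$ is $\mathcal L(X)$, and
$\tilde m(\xi):=\int e^{\mathrm i\xi^{\mathsf T}x}m(dx)$ for a finite signed measure $m$.
The usual norm of $L^2([0,T];\RR^d)$ is $\|\cdot\|_2$.
We write $C_0$ for the continuous paths $w:[0,T]\to\RR^d$ with $w_0=0$, under the maximum norm.

\section{Fourier representation of the kernel costs}\label{sec:2}

The kernels $K$ and $W$ are subject to the condition of \cite{nak:2026}:
\begin{enumerate}
\item[(A)] The kernel has the form $\Phi(x-y)$, where $\Phi:\RR^d\to\RR$ is bounded, continuous and integrable,
and has an integrable, everywhere positive Fourier transform.
\end{enumerate}
Given a target $\mu_T\in\cP(\RR^d)$, the interaction cost and the terminal cost (the squared MMD) are
\begin{align*}
 \cR[\nu]&:=\frac12\iint W(x,y)\,\nu(dx)\,\nu(dy),\\
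 \cT[\nu]&:=\gamma_K(\nu,\mu_T)^2=\iint K(x,y)\,(\nu-\mu_T)(dx)\,(\nu-\mu_T)(dy).
\end{align*}
We need only the following well-known properties (cf.\ \cite{sri-etal:2010}).
In particular, we do not need $\gamma_K$ to metrize weak convergence.

\begin{lem}[Kernel costs]\label{lem:kernel}
If $K$ and $W$ satisfy $(A)$, then $\cR$ and $\cT$ are non-negative and continuous,
and $\cT$ vanishes only at $\mu_T$.
\end{lem}

\begin{proof}
By Fourier inversion and Fubini's theorem, there are positive integrable functions $\rho_K,\rho_W$ with
\[
 \cR[\nu]=\frac12\int|\tilde\nu|^2\rho_W\,d\xi,\qquad
 \cT[\nu]=\int|\tilde\nu-\tilde\mu_T|^2\rho_K\,d\xi .
\]
These are non-negative, and continuous by dominated convergence.
If $\cT[\nu]=0$, the continuous functions $\tilde\nu$ and $\tilde\mu_T$ coincide, so $\nu=\mu_T$.
\end{proof}

\section{The control problem and its penalty limit}\label{sec:3}

\subsection{Controls and costs}\label{sec:3.1}

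Let $T>0$, $\sigma>0$, $c\ge0$ and $\mu_0,\mu_T\in\cP(\RR^d)$.
We use the formulation of \cite[Section~4.1]{nak:2026}.

\begin{defn}[Admissible control system]\label{def:system}
An element $\pi$ of the class $\Pi$ consists of a filtered probability space satisfying the usual conditions,
with filtration $\{\cF^\pi_t\}_{t\le T}$, and three $\RR^d$-valued processes on it:
an $\{\cF^\pi_t\}$-Brownian motion $B^\pi$, a progressively measurable $u^\pi$,
and a continuous adapted $Y^\pi$. They satisfy
\[
 \cC(\pi):=\EE\int_0^T|u^\pi_t|^2dt<\infty,\qquad
 \mathcal L(Y^\pi_0)=\mu_0,\qquad
 Y^\pi_t=Y^\pi_0+\int_0^tu^\pi_s\,ds+\sigma B^\pi_t .
\]
\end{defn}

Write $\nu^\pi_t:=\mathcal L(Y^\pi_t)$. The cost, the penalized cost for $\lambda>0$, and the constrained value are
\begin{gather*}
 J_c(\pi):=\frac12\cC(\pi)+c\int_0^T\cR[\nu^\pi_t]\,dt,\qquad
 \cJ_{\lambda,c}(\pi):=J_c(\pi)+\lambda\cT[\nu^\pi_T],\\
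 H^*_c:=\inf\{J_c(\pi):\pi\in\Pi,\ \nu^\pi_T=\mu_T\}.
\end{gather*}
The feedback class $\mathcal A$ of \cite{nak:2026} consists of Borel functions $\mathsf u$,
each paired with the law of a finite-energy weak solution of
$dX_t=\mathsf u(t,X_t)\,dt+\sigma\,dB_t$, $X_0\sim\mu_0$.
Such a solution, with the drift $\mathsf u(t,X_t)$, is an element of $\Pi$
with the same marginals and costs. We may thus regard $\mathcal A$ as part of $\Pi$.

\subsection{Compactness and convergence}\label{sec:3.2}

The proof rests on the following property of the space \eqref{eq:U}.

\begin{lem}[Energy balls]\label{lem:ball}
For each $r\ge0$, the set $U_r:=\{v:\|v\|_2^2\le r\}$ is compact in $U$.
In particular, $v\mapsto\|v\|_2^2$ is lower semicontinuous on $U$.
\end{lem}

\begin{proof}
A sequence in $U_r$ has a subsequence $v^k$ that converges weakly in $L^2$ to some $v\in U_r$.
Then $\int_0^tv^k_s\,ds\to\int_0^tv_s\,ds$ for every $t$.
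By the Cauchy--Schwarz inequality, these primitives share the modulus of continuity
$\delta\mapsto\sqrt{r\delta}$. The convergence is therefore uniform, that is, $\|v^k-v\|_*\to0$.
\end{proof}

\begin{prop}[Compactness of control systems]\label{prop:compact}
Let $\pi_n\in\Pi$ with $\sup_n\cC(\pi_n)<\infty$.
Then there are $\pi\in\Pi$ and a subsequence along which
\[
 \nu^{\pi_n}_t\to\nu^\pi_t\quad\text{for all }t\in[0,T],
 \qquad\text{and}\qquad
 \cC(\pi)\le\liminf_n\cC(\pi_n).
\]
\end{prop}

This is proved in Section~\ref{sec:4.1}. The next two results are deduced from it in Section~\ref{sec:4.2}.

\begin{thm}[Convergence of near-minimizers]\label{thm:convergence}
Let $K$ and $W$ satisfy $(A)$, and let $H^*_c<\infty$, $0<\lambda_n\to\infty$ and $\varepsilon_n\to0$.
For any $\pi_n\in\Pi$ with
\begin{equation}\label{eq:near}
 \cJ_{\lambda_n,c}(\pi_n)\le H^*_c+\varepsilon_n,
\end{equation}
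we have
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sqrt{\lambda_n}\,\gamma_K(\nu^{\pi_n}_T,\mu_T)\to0$;
\item $J_c(\pi_n)\to H^*_c$ and $\cJ_{\lambda_n,c}(\pi_n)\to H^*_c$.
\end{enumerate}
\end{thm}

Theorem~4.9 of \cite{nak:2026} is the case in which $\pi_n\in\mathcal A$
and $\mu_0,\mu_T$ have finite second moments.

\begin{prop}[General costs and degenerate noise]\label{prop:general}
Let $\sigma$ be any constant $d\times d$ matrix, possibly zero.
Let $\cR,\cT:\cP(\RR^d)\to[0,\infty]$ be any lower semicontinuous functionals
such that $\cT$ vanishes exactly at $\mu_T$, and set $0\cdot\infty=0$.
Then Theorem~{\rm\ref{thm:convergence}} still holds, with {\rm(i)} read as $\lambda_n\cT[\nu_T^{\pi_n}]\to0$.
\end{prop}

\section{Proofs}\label{sec:4}

We quote two facts about Borel probability measures on a metric space.
\begin{enumerate}[label=\textup{(W\arabic*)}]
\item \emph{Prokhorov.} A tight sequence has a weakly convergent subsequence,
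whether or not the space is complete \cite[Theorem~5.1]{bil:1999}.
On a complete separable space, each single measure is tight \cite[Theorem~1.3]{bil:1999}.
\item \emph{Portmanteau.} If $P_n\to P$ weakly and $f\ge0$ is lower semicontinuous,
then $\int f\,dP\le\liminf_n\int f\,dP_n$.
(Apply \cite[Theorem~2.1]{bil:1999} to the open sets $\{f>r\}$ and integrate in $r$.)
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:compact}}\label{sec:4.1}

Let $S:=\RR^d\times U\times C_0$. For $\omega=(x,v,w)\in S$ and $t\in[0,T]$, put
\[
 B_t(\omega):=w_t,\qquad
 Y_t(\omega):=x+\int_0^tv_s\,ds+\sigma w_t,\qquad
 \theta_t(\omega):=(x,\,v\mathbf 1_{[0,t]},\,w_{\cdot\wedge t}).
\]
All three maps are continuous on $S$.
Taking primitives embeds $U$ isometrically in $C_0$.
Hence $S$ is separable, and its Borel sets are generated by $x$, $\int_0^tv_s\,ds$ and $w_t$, $t\le T$.
It follows that $Z_n:=(Y^{\pi_n}_0,u^{\pi_n},B^{\pi_n})$, defined outside a null set,
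is a random element of $S$, and that $\theta_t(Z_n)$ is $\cF^{\pi_n}_t$-measurable.
Let $P_n:=\mathcal L(Z_n)$.

\medskip\noindent
(i) The limit.
The first and third marginals of $P_n$ are $\mu_0$ and Wiener measure for every $n$.
The second marginals are tight by Lemma~\ref{lem:ball}, since Markov's inequality gives
\[
 P_n(v\notin U_r)\le\cC(\pi_n)/r .
\]
Thus $\{P_n\}$ is tight, and by (W1) a subsequence converges weakly to a law $P$ on $S$.
Its first and third marginals are again $\mu_0$ and Wiener measure.
Along this subsequence, the continuity of $Y_t$, Lemma~\ref{lem:ball} and (W2) give
\begin{equation}\label{eq:limit}
 \nu^{\pi_n}_t\to P\circ Y_t^{-1}\quad(t\le T),\qquad
 \int_S\|v\|_2^2\,dP\le\liminf_n\cC(\pi_n).
\end{equation}
It remains to check that the coordinates on $(S,P)$ form an admissible control system.

\medskip\noindent
(ii) Admissibility.
Let $\cG_t$ be the $\sigma$-field generated by $\theta_t$.
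Since $\theta_s=\theta_s\circ\theta_t$ for $s\le t$, this is a filtration,
and $B$ and $Y$ are adapted to it. Let $\{\cF_t\}$ be its usual augmentation under $P$.

For $s<t$ and bounded continuous $f:S\to\RR$ and $g:\RR^d\to\RR$, the identity
\[
 \EE\bigl[f(\theta_s)\,g(B_t-B_s)\bigr]=\EE\bigl[f(\theta_s)\bigr]\,\EE\bigl[g(B_t-B_s)\bigr]
\]
holds under each $P_n$, because $B^{\pi_n}$ is an $\{\cF^{\pi_n}_t\}$-Brownian motion.
The integrands are bounded and continuous, so it holds under $P$ too.
Thus $B_t-B_s$ is independent of $\cG_s$.
An event of $\cF_s$ belongs to every $\cG_{s+\delta}$, $0<\delta<t-s$, up to a null set.
It is therefore independent of $B_t-B_{s+\delta}$ and, letting $\delta\downarrow0$, of $B_t-B_s$.
So $B$ is an $\{\cF_t\}$-Brownian motion.

Finally, $v$ is an equivalence class of functions, and we choose the representative
\[
 u_t(\omega):=\lim_{k\to\infty}k\int_{(t-1/k)^+}^{t}v_s\,ds,
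\]
with $u_t(\omega):=0$ where there is no limit in $\RR^d$.
For every $\omega$, Lebesgue's differentiation theorem gives $u_t(\omega)=v_t$ for almost every $t$.
The processes under the limit are continuous and adapted, so $u$ is progressively measurable.
Hence $(B,u,Y)$, on the completion of $(S,P)$ with the filtration $\{\cF_t\}$,
is an element $\pi$ of $\Pi$. For this $\pi$, \eqref{eq:limit} is the assertion.
\qed

\subsection{Proofs of Theorem~\ref{thm:convergence} and Proposition~\ref{prop:general}}\label{sec:4.2}

Section~\ref{sec:4.1} applies verbatim to any matrix $\sigma$.
By Lemma~\ref{lem:kernel}, it therefore suffices to work under the hypotheses of Proposition~\ref{prop:general}.
The running cost is well defined there, since $t\mapsto\nu^\pi_t$ is continuous.

All costs are non-negative, so \eqref{eq:near} gives
\[
 \limsup_nJ_c(\pi_n)\le H^*_c,\qquad
 \sup_n\cC(\pi_n)<\infty,\qquad
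 \cT[\nu^{\pi_n}_T]\le\frac{H^*_c+\varepsilon_n}{\lambda_n}\to0 .
\]
Apply Proposition~\ref{prop:compact} to a subsequence along which $J_c(\pi_n)$ tends to its lower limit,
and let $\pi$ be the resulting system.
Lower semicontinuity of $\cT$ gives $\cT[\nu^\pi_T]=0$, so $\nu^\pi_T=\mu_T$.
The bound on $\cC(\pi)$, lower semicontinuity of $\cR$ and Fatou's lemma then give
\[
 H^*_c\le J_c(\pi)\le\liminf_nJ_c(\pi_n).
\]
Thus $J_c(\pi_n)\to H^*_c$ along the whole sequence. Using \eqref{eq:near} once more,
\[
 0\le\lambda_n\cT[\nu^{\pi_n}_T]\le H^*_c+\varepsilon_n-J_c(\pi_n)\to0 .
\]
This proves (i), and adding the two limits completes (ii).
\qed

\section{Conclusion}\label{sec:5}

The penalty limit of \cite{nak:2026} follows from the compactness of integration as a map
from $L^2$ to continuous paths.
The noise enters only through its fixed law and the independence of its increments from the past.
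This is why the proof also works for $\sigma=0$, where every law charging non-constant paths has
infinite relative entropy with respect to the uncontrolled process.

\end{document}
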